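\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{protocol}{Protocol}
\newtheorem{remark}{Remark}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\title{Scale-free Linear Protocol Design for Global Regulated State
Synchronization of Saturated Multi-input Agents: Solvability Conditions
Based on an Ordering of the Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider global regulated state synchronization of identical
non-introspective agents with $m$ saturating inputs. The protocols are
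scale-free, linear and time-invariant. They exchange information with
neighbors and use the agent's own saturated input. For agents whose nonzero
imaginary eigenvalues are semisimple, we determine exactly when an internally
stabilizing protocol with infinite gain margin in every input channel exists.
The agent must be stabilizable, detectable and free of exponentially unstable
modes, and its inputs must admit an order in which each input makes at most
two further zero modes controllable. This allows Jordan blocks of size up to
$2m$, where earlier scale-free linear designs allow size two. If no gain
margin is demanded, the last condition can be weakened: it suffices that the
first $k$ inputs control at most $2k$ zero modes, for every $k$. This covers
all detectable agents made of $m$ decoupled integrator chains of total length
at most $2m$. Both sufficient conditions extend to Jordan blocks at nonzero
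frequencies, with one mode per input in place of two and a common order for
all frequencies.
\end{abstract}

\noindent\textbf{Key Words:} Multi-agent systems, Input saturation,
Scale-free linear protocols, Infinite gain margin

\section{Introduction}

In a synchronization problem, the agents of a multi-agent system (MAS) must
agree on a trajectory while measuring only differences with their neighbors.
See \cite{ren} for background, and \cite{scardovi} for protocols in which
neighbors also exchange controller variables. When the actuators saturate and
the initial conditions are arbitrary, linear protocols work only for some
agent models. This paper asks for which ones.

Early global results treat neutrally stable and double-integrator agents on
undirected or detailed balanced graphs \cite{meng,yang14}. Scale-free designs
use no information about the graph or its size. Nonlinear and linear designs
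of this kind appear in \cite{liu-aut}, and discrete-time double integrators
are treated in \cite{liu-dt}. The work closest to ours is that of Liu,
Nojavanzadeh, Saberi and Stoorvogel \cite{source}. They give scale-free
linear protocols, valid for every value of a scalar gain $\rho>0$, for
neutrally stable agents, double integrators and mixtures of these. In all
three classes the Jordan blocks at zero have size at most two, and the other
imaginary eigenvalues are semisimple.

This restriction comes from the theory of a single saturated system. A
single-input chain of three or more integrators has no globally stabilizing
linear state feedback \cite{fuller,sy}, so one resorts to nested saturations
\cite{teel,ssy}, each of which can handle two integrators \cite{zhou}. Linear
feedback suffices for the mixtures above, see \cite{tyan} and
\cite[Section 4.7]{book}, and for one double pair of imaginary eigenvalues
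\cite{chitour}. It is also known that a triple integrator with several inputs
may admit a linear feedback \cite{yang11,book}. Block sizes alone therefore do
not decide the multi-input case, and we know of no earlier criterion that
does.

We count the modes that become controllable as the inputs are added one at a
time, and call these numbers the loads of the inputs. For stabilizable and
detectable agents without exponentially unstable modes, we prove the
following.
\begin{itemize}
\item If, in some order, every load is at most two at zero and at most one at
the other imaginary eigenvalues, then one scale-free linear protocol works
for arbitrary positive gains in all channels of all agents
(Theorem~\ref{t:suf}). All agents of \cite{source} satisfy this condition.
\item If the nonzero imaginary eigenvalues are semisimple, the condition is
also necessary for internal stability under all such gains, whatever the
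order of the protocol (Theorems~\ref{t:nec} and~\ref{t:iff}).
\item If no gain margin is demanded, only the running averages of the loads
need to obey these bounds (Theorem~\ref{t:avg}). A linear filter passes load
from one input to another, and no nonlinear element is added.
\end{itemize}

Several tools are borrowed. The distributed observer is that of
\cite{source} in other coordinates. The Lyapunov function with an integral
term comes from \cite{tyan,book}. Removing saturation one layer at a time
follows \cite{teel,ssy}, and the role of matched disturbances with bounded
integral was identified in \cite{wang}. The necessity proof builds on the
classical computation of root-locus departure angles.

\subsection*{Notations and definitions}

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and
$\otimes$ for the Kronecker product. The term imaginary eigenvalue includes
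zero. The smallest $A$-invariant subspace containing $v_1,\dots,v_k$ is
$\langle A\,|\,v_1,\dots,v_k\rangle$. A continuous signal \emph{decays} if
its norm is at most $ce^{-at}$ for some $c,a>0$, which may depend on the
signal. All upper limits are taken as $t\to\infty$.

For a stable proper rational function $h$, possibly with complex
coefficients, $\|h\|_1$ is $|h(\infty)|$ plus the $L_1$ norm of the impulse
response of $h-h(\infty)$. This norm is submultiplicative. It is unchanged by
the substitution $s\mapsto(s-\lambda)/\delta$ with $\lambda$ imaginary and
$\delta>0$. The response $w$ of $h$ to an input $\nu$ satisfies
$\limsup|w|\le\|h\|_1\limsup|\nu|$.

A weighted directed graph on $\{1,\dots,N\}$ has weights $a_{ij}\ge0$ with
$a_{ii}=0$, where $a_{ij}>0$ indicates an edge from $j$ to $i$. Its Laplacian
$L$ has diagonal entries $\sum_ja_{ij}$ and off-diagonal entries $-a_{ij}$.

\section{Problem Formulation}

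The agents and the exosystem are
\begin{equation}\label{agent}
\dot x_i=Ax_i+B\sigma(u_i),\quad y_i=Cx_i\quad(i=1,\dots,N),
\qquad \dot x_r=Ax_r,\quad y_r=Cx_r,
\end{equation}
with $x_i\in\R^n$ and $u_i\in\R^m$. The map $\sigma$ applies
$\sat(s)=\max(-1,\min(1,s))$ to each component. A nonempty set $\mathscr C$
of agents measures its output relative to $y_r$. Put $\iota_i=1$ for
$i\in\mathscr C$ and $\iota_i=0$ otherwise. Agent $i$ receives
\begin{equation}\label{net}
\bar\zeta_i=\sum_{j}a_{ij}(y_i-y_j)+\iota_i(y_i-y_r),\qquad
\hat\zeta_i=\sum_{j}a_{ij}(\xi_i-\xi_j),
\end{equation}
where $\xi_j$ is generated by the protocol of agent $j$.

\begin{definition}
$\mathbb G^N_{\mathscr C}$ is the set of graphs on $N$ nodes in which every
node can be reached from $\mathscr C$ along a directed path.
\end{definition}

For these graphs, all eigenvalues of $\bar L=L+\diag(\iota_i)$ have positive
real part \cite{grip}. As in \cite{source}, a linear observer-based protocol
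has the form
\begin{equation}\label{form}
\begin{aligned}
\dot x_{c,i}&=A_c(\iota_i)x_{c,i}+B_c\sigma(u_i)+C_c\bar\zeta_i+D_c\hat\zeta_i,\\
\xi_i&=H_cx_{c,i},\qquad u_i=R_iF_cx_{c,i}.
\end{aligned}
\end{equation}
Here $R_i=\diag(\rho_{i,1},\dots,\rho_{i,m})$ is a constant gain matrix with
nominal value $I$. Let $\tilde x_i=x_i-x_r$. We say that the protocol
\emph{synchronizes} the MAS if the origin of the closed loop with state
$(\tilde x_i,x_{c,i})_{i\le N}$ is globally asymptotically stable. In
particular, $x_i-x_r\to0$ for all initial conditions.

\begin{problem}[Scalable global regulated state synchronization]\label{p:nom}
Given only $(A,B,C)$, find a protocol \eqref{form} which, with $R_i=I$,
synchronizes the MAS for every $N$, every $\mathscr C$ and every graph in
$\mathbb G^N_{\mathscr C}$.
\end{problem}

\begin{problem}[The same with infinite gain margin]\label{p:gm}
Find one protocol \eqref{form} which does so for all positive diagonal
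matrices $R_1,\dots,R_N$.
\end{problem}

\begin{remark}
The gain margin in \cite{source} is the case $R_i=\rho I$. Internal stability
is established in the proofs of \cite{source}. We make it part of the problem
because our necessity results use it.
\end{remark}

\begin{assumption}\label{a}
$(A,B)$ is stabilizable, $(C,A)$ is detectable, and $A$ has no eigenvalue
with positive real part.
\end{assumption}

\begin{definition}
Fix an order $b_1,\dots,b_m$ of the columns of $B$, and let
$\mathcal R_k=\langle A\,|\,b_1,\dots,b_k\rangle$ and $\mathcal R_0=\{0\}$.
The \emph{load} $r_k(\lambda)$ of input $k$ at $\lambda$ is the algebraic
multiplicity of $\lambda$ for the map induced by $A$ on
$\mathcal R_k/\mathcal R_{k-1}$. Put $\mu(0)=2$, and $\mu(\lambda)=1$ for
$\lambda\ne0$. The pair $(A,B)$ is \emph{lightly loaded} if, in some order,
\begin{equation}\label{light}
r_k(\lambda)\le\mu(\lambda)\qquad\text{for all $k$ and all imaginary $\lambda$}.
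\end{equation}
It is \emph{lightly loaded on average} if, in some order,
\begin{equation}\label{avg}
r_1(\lambda)+\dots+r_k(\lambda)\le k\mu(\lambda)
\qquad\text{for all $k$ and all imaginary $\lambda$}.
\end{equation}
\end{definition}

The left side of \eqref{avg} is the number of modes at $\lambda$ that the
first $k$ inputs control. When we assume one of these conditions, we number
the inputs accordingly.

\begin{remark}\label{r:jordan}
The quotient $\mathcal R_k/\mathcal R_{k-1}$ is generated by one vector, so
it carries at most one Jordan block at $\lambda$. Hence $r_k(\lambda)$ never
exceeds the size of the largest Jordan block of $A$ at $\lambda$. In
particular, the agents of \cite{source} satisfy \eqref{light} in every order.
\end{remark}

\section{MAS with Lightly Loaded Agents}

This section treats Problem~\ref{p:gm}. We work with partial-state coupling
throughout. Full-state coupling is the case $C=I$.

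\subsection{Protocol design}

Call a real controllable single-input pair $(A_*,\beta)$ \emph{elementary} if
each eigenvalue $\lambda$ of $A_*$ is imaginary and has algebraic
multiplicity at most $\mu(\lambda)$. We attach a basis and a feedback $K_*$
to such a pair. If zero is not a double eigenvalue, we take
\begin{equation}\label{typeA}
A_*\T=-A_*,\qquad K_*=-\beta\T.
\end{equation}
If zero is a double eigenvalue, we take
\begin{equation}\label{typeB}
A_*=\begin{pmatrix}0&1&0\\0&0&0\\0&0&S\end{pmatrix},\qquad
\beta=\begin{pmatrix}0\\1\\g\end{pmatrix},\qquad
K_*=-\begin{pmatrix}1&\kappa&g\T S^{-1}\end{pmatrix},
\end{equation}
where $\kappa>0$, and $S$ is skew-symmetric and invertible, or absent. In
this case we put $\Lambda=\diag(0,1,I)$ and $J=\diag(0,0,S)$. Then
$z\mapsto(\Lambda z,K_*z)$ is injective, and
\begin{equation}\label{ids}
\Lambda A_*=J=J\Lambda,\qquad \Lambda\beta=\beta,\qquad
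K_*A_*=-\beta\T,\qquad K_*\beta=-\kappa.
\end{equation}

\begin{protocol}\label{pr1}\leavevmode
\begin{itemize}
\item Choose coordinates in which $A=\diag(A_0,A_s)$, where $A_0$ has only
imaginary eigenvalues and $A_s$ is Hurwitz. Let $B_0,B_s$ be the
corresponding blocks of $B$. Superscripts $0$ and $s$ denote the
corresponding parts of a vector. By Assumption~\ref{a}, $(A_0,B_0)$ is
controllable.
\item Choose a basis adapted to the increasing subspaces
$\langle A_0\,|\,b_1^0,\dots,b_k^0\rangle$. This gives an invertible $\Gamma$
such that $\Gamma A_0\Gamma^{-1}=[A_{kj}]$ and $\Gamma B_0=[\beta_{kj}]$ are
block upper triangular. Each pair $(A_{kk},\beta_{kk})$ is controllable, and
an imaginary $\lambda$ has multiplicity $r_k(\lambda)$ in $A_{kk}$. By
\eqref{light} these pairs are elementary. Take them in the form \eqref{typeA}
or \eqref{typeB}, with feedbacks $K_k$, and let $K=\diag(K_1,\dots,K_m)$. An
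empty block gives a zero row of $K$.
\item Choose $F$ with $A-FC$ Hurwitz. Agent $i$ runs the observer
\begin{equation}\label{obs}
\begin{aligned}
\dot\chi_i&=A\chi_i+B\sigma(u_i)+\eta_i,\\
\dot\eta_i&=(A-FC)\eta_i+F\bar\zeta_i-\hat\zeta_i-\iota_i\xi_i,
\qquad \xi_i=FC\chi_i+\eta_i,
\end{aligned}
\end{equation}
and applies $u_i=R_iK\Gamma\chi_i^0$.
\end{itemize}
\end{protocol}

The message $\xi_i$ has dimension $n$. Unlike in the partial-state protocols
of \cite{source}, the saturated input is not transmitted.

\begin{theorem}\label{t:suf}
Consider the MAS \eqref{agent}, \eqref{net} under Assumption~\ref{a}. If
$(A,B)$ is lightly loaded, then Protocol~\ref{pr1} solves
Problem~\ref{p:gm}.
\end{theorem}

The proof uses a perturbed version of the known single-input result. Put
$\Phi(u)=\int_0^u\sat(s)\,ds$.

\begin{lemma}\label{l:layer}
Let $(A_*,\beta,K_*)$ be as in \eqref{typeA} or \eqref{typeB}, and let
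$\rho>0$. If $d$ decays, then so does every solution of
\[
\dot z=A_*z+\beta\sat(\rho K_*z)+d.
\]
For $d=0$ the origin is globally asymptotically stable, and
$A_*+\rho\beta K_*$ is Hurwitz.
\end{lemma}

\begin{proof}
Let $u=\rho K_*z$. In case \eqref{typeA}, $V=\frac12\|z\|^2$ satisfies
$\dot V=-\rho^{-1}u\sat(u)+z\T d$. In case \eqref{typeB}, take
$V=\frac12\|\Lambda z\|^2+\rho^{-1}\Phi(u)$. By \eqref{ids},
\[
\dot V=-\kappa\sat(u)^2+z\T\Lambda d+\sat(u)K_*d.
\]
In both cases $V$ is positive definite and radially unbounded, and
\[
\dot V\le-c_1\sat(u)^2+c_2\|d\|(1+V)
\]
for some $c_1,c_2>0$. Since $d$ is integrable, $z$ is bounded and $\sat(u)$
is square integrable. As $\dot z$ is bounded, Barbalat's lemma gives $u\to0$.

The pair $(K_*,A_*)$ is observable. In case \eqref{typeA} this is the dual of
controllability. In case \eqref{typeB}, $K_*$ takes the value $-1$ on the
eigenvector $(1,0,0)$. On an eigenvector $(0,0,v)$ with $Sv=\lambda v$ it
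takes the value $-g\T v/\lambda$, which is nonzero because $(S,g)$ is
controllable and $S\T=-S$. Choose $Y$ with $A_*+YK_*$ Hurwitz. Then
\[
\dot z=(A_*+YK_*)z-\rho^{-1}Yu+\beta\sat(u)+d
\]
shows that $z\to0$.

For $d=0$, the function $V$ also proves stability. The system is linear near
the origin, so $A_*+\rho\beta K_*$ is Hurwitz. For decaying $d$, every
solution eventually obeys $\dot z=(A_*+\rho\beta K_*)z+d$, and hence decays.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:suf}]
Stack the variables of all agents, and put $e=\tilde x-\chi$ and
$\bar e=(\bar L\otimes I)e-\eta$. From \eqref{obs},
\[
\dot e=(I\otimes A)e-\eta,\qquad
\dot\eta=\bigl(I\otimes(A-FC)-\bar L\otimes I\bigr)\eta+(\bar L\otimes FC)e.
\]
Therefore, whatever the inputs are,
\begin{equation}\label{err}
\dot e=(I\otimes A-\bar L\otimes I)e+\bar e,\qquad
\dot{\bar e}=\bigl(I\otimes(A-FC)\bigr)\bar e.
\end{equation}
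Each eigenvalue of $I\otimes A-\bar L\otimes I$ is an eigenvalue of $A$ minus
an eigenvalue of $\bar L$. Thus \eqref{err} is exponentially stable, and $e$,
$\bar e$ and $\eta$ decay.

Fix $i$ and write $\Gamma\chi_i^0=(z_1,\dots,z_m)$. Then
\[
\dot z_k=A_{kk}z_k+\beta_{kk}\sat(\rho_{i,k}K_kz_k)+d_k,
\]
where
\[
d_k=(\Gamma\eta_i^0)_k+\sum_{j>k}\bigl(A_{kj}z_j+\beta_{kj}\sat(\rho_{i,j}K_jz_j)\bigr).
\]
Lemma~\ref{l:layer} shows successively that $z_m,z_{m-1},\dots,z_1$ decay.
Hence $u_i$ decays, and so does $\chi_i^s$, because $A_s$ is Hurwitz. It
follows that $\tilde x=\chi+e\to0$.

Near the origin the closed loop is linear. In the coordinates
$(\chi^s,z,e,\bar e)$ it is block triangular with Hurwitz diagonal blocks.
The origin is therefore also stable.
\end{proof}

\subsection{Necessary conditions}

The next result places no prior restriction on $(A,B,C)$ or on the order of
the protocol.

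\begin{theorem}\label{t:nec}
Consider the MAS \eqref{agent}, \eqref{net}.
\begin{enumerate}
\item[(i)] If Problem~\ref{p:gm} is solvable, then Assumption~\ref{a} holds,
and for each imaginary $\lambda$ the inputs have an order in which
$r_k(\lambda)\le2$ for all $k$.
\item[(ii)] If a solution of Problem~\ref{p:nom} remains a solution with
$R_i=\rho I$ for all $\rho\in(0,1]$, then every imaginary eigenvalue of $A$
has algebraic multiplicity at most $2m$.
\end{enumerate}
\end{theorem}

\begin{lemma}\label{l:diag}
Suppose that $\mathcal A+\mathcal BR\mathcal F$ is Hurwitz for every positive
diagonal $R\in\R^{m\times m}$, and let $\lambda$ be imaginary. Then the
columns of $\mathcal B$ have an order in which all loads of
$(\mathcal A,\mathcal B)$ at $\lambda$ are at most two.
\end{lemma}

\begin{proof}
Let $\mathbf b_j$ be the columns of $\mathcal B$ and $\mathbf f_j$ the rows
of $\mathcal F$. With $G(s)=\mathcal F(sI-\mathcal A)^{-1}\mathcal B$ we have
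\begin{equation}\label{det}
\det(sI-\mathcal A-\mathcal BR\mathcal F)=\det(sI-\mathcal A)\det(I-G(s)R).
\end{equation}
Let $P$ be the spectral projection of $\mathcal A$ at $\lambda$, which is zero
if $\lambda$ is not an eigenvalue. Let $\alpha_j\ge0$ be the least integer
with $(\mathcal A-\lambda I)^{\alpha_j}P\mathbf b_j=0$. This is the load of
input $j$ when it is placed first.

\emph{Step 1: some $\alpha_j$ is at most two.} Suppose that all
$\alpha_j\ge3$. Each $v_j=(\mathcal A-\lambda I)^{\alpha_j-1}P\mathbf b_j$ is
an eigenvector of $\mathcal A$ for $\lambda$. We have $\mathcal Fv_j\ne0$,
since otherwise $\lambda$ would be an eigenvalue of
$\mathcal A+\mathcal B\mathcal F$. The $j$th column of $G$ has the leading
term $(s-\lambda)^{-\alpha_j}\mathcal Fv_j$ at $\lambda$.

Draw an arrow $j\to k$ whenever $\mathbf f_kv_j\ne0$. An arrow leaves every
index, so there is a cycle, possibly a loop. Let $\mathcal S$ be the index set
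of a shortest cycle. The only arrows within $\mathcal S$ are those of the
cycle, because any other would produce a shorter cycle.

Let $R_\eps$ have the diagonal entries $\eps^{\alpha_j}$ for $j\in\mathcal S$
and $\eps^{\alpha_j+1}$ for $j\notin\mathcal S$. As $\eps\downarrow0$, the
$j$th column of $G(\lambda+\eps z)R_\eps$ tends to
$z^{-\alpha_j}\mathcal Fv_j$ for $j\in\mathcal S$, and to zero otherwise. The
convergence is locally uniform in $z\ne0$. Hence
\[
\det\bigl(I-G(\lambda+\eps z)R_\eps\bigr)\longrightarrow1-\gamma z^{-\alpha},
\qquad \alpha=\sum_{j\in\mathcal S}\alpha_j\ge3,
\]
where $\gamma\ne0$ is the product of the numbers $\mathbf f_kv_j$ along the
cycle. The $\alpha$ zeros of the limit are equally spaced on a circle about
the origin, so one of them has positive real part. By Hurwitz's theorem on
zeros of analytic functions and \eqref{det}, the matrix
$\mathcal A+\mathcal BR_\eps\mathcal F$ has an eigenvalue with positive real
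part for small $\eps$. This is a contradiction.

\emph{Step 2: induction on $m$.} Place first an input with $\alpha_1\le2$.
If $m=1$ we are done. Otherwise put
$\mathcal A'=\mathcal A+\mathbf b_1\mathbf f_1$. This matrix and the remaining
$m-1$ channels satisfy the hypothesis of the lemma. By induction, they can be
ordered so that $\lambda$ has multiplicity at most two on each
$\mathcal V'_k/\mathcal V'_{k-1}$, where
$\mathcal V'_k=\langle\mathcal A'\,|\,\mathbf b_2,\dots,\mathbf b_k\rangle$.

Let $\mathcal V_k=\langle\mathcal A\,|\,\mathbf b_1,\dots,\mathbf b_k\rangle$.
A subspace containing $\mathbf b_1$ is $\mathcal A$-invariant exactly when it
is $\mathcal A'$-invariant. Thus $\mathcal V_k=\mathcal V_1+\mathcal V'_k$,
and for $k\ge2$ the natural map
\[
\mathcal V'_k/\mathcal V'_{k-1}\longrightarrow\mathcal V_k/\mathcal V_{k-1}
\]
is onto. It intertwines the maps induced by $\mathcal A'$ and $\mathcal A$,
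because $\mathbf b_1\in\mathcal V_{k-1}$. Multiplicities cannot increase in a
quotient, so $\lambda$ has multiplicity at most two on
$\mathcal V_k/\mathcal V_{k-1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:nec}]
Consider an agent in $\mathscr C$ with no incoming edge, for instance the case
$N=1$. Near the origin its closed loop is linear, with matrix
$\mathcal A+\mathcal BR\mathcal F$, where
\[
\mathcal A=\begin{pmatrix}A&0\\C_cC&A_c(1)\end{pmatrix},\qquad
\mathcal B=\begin{pmatrix}B\\B_c\end{pmatrix},\qquad
\mathcal F=\begin{pmatrix}0&F_c\end{pmatrix}.
\]
This matrix is Hurwitz for every admitted gain $R$.

(i) Uncontrollable and unobservable eigenvalues of the agent remain
eigenvalues of the closed loop. Hence the agent is stabilizable and
detectable. Letting $R\to0$ shows that $\mathcal A$, and thus $A$, has no
eigenvalue with positive real part. Now order the inputs by
Lemma~\ref{l:diag}. The projection $(\tilde x,x_c)\mapsto\tilde x$
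intertwines $\mathcal A$ with $A$ and maps $\mathcal V_k$ onto
$\mathcal R_k$. So $\mathcal R_k/\mathcal R_{k-1}$ is a quotient of
$\mathcal V_k/\mathcal V_{k-1}$, and $r_k(\lambda)\le2$.

(ii) Let $\lambda$ be imaginary, and write
$\det(I-\rho G(s))=1+\sum_{k=1}^mc_k(s)\rho^k$. Let $\pi_k\ge0$ be the order
of the pole of $c_k$ at $\lambda$, and put $\alpha=\max_k\pi_k/k$. Suppose
that $\alpha>2$. As $\eps\downarrow0$,
\[
\det\bigl(I-\eps^\alpha G(\lambda+\eps z)\bigr)\longrightarrow Q(z^{-\alpha})
\]
locally uniformly on $\re z>0$, where $Q$ is a nonconstant polynomial with
$Q(0)=1$. Since $\alpha>2$, the function $z^{-\alpha}$ maps this half plane
onto $\mathbb C\setminus\{0\}$. The limit therefore has a zero there, and
Hurwitz's theorem again contradicts stability.

Hence $\pi_k\le2k$ for all $k$, and $\det(I-G)$ has a pole of order at most
$2m$ at $\lambda$. By \eqref{det} with $R=I$, this order equals the
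multiplicity of $\lambda$ in $\mathcal A$, which is at least its multiplicity
in $A$.
\end{proof}

The two theorems combine into an exact solvability condition.

\begin{theorem}\label{t:iff}
Consider the MAS \eqref{agent}, \eqref{net}, and suppose that the nonzero
imaginary eigenvalues of $A$ are semisimple. Problem~\ref{p:gm} is solvable
if and only if Assumption~\ref{a} holds and the inputs have an order in which
$r_k(0)\le2$ for $k=1,\dots,m$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{t:iff}]
Necessity is Theorem~\ref{t:nec}(i) with $\lambda=0$. By
Remark~\ref{r:jordan}, the loads at nonzero imaginary eigenvalues are at most
one in every order. Theorem~\ref{t:suf} then gives sufficiency.
\end{proof}

\begin{remark}
Long Jordan blocks require structure in $B$. If $A$ has a block of size at
least three at zero, then for almost every $B$ each input has load at least
three when placed first, and Problem~\ref{p:gm} is unsolvable. For generic
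$B$, the block size two in \cite{source} is thus the best possible for
Problem~\ref{p:gm}.
\end{remark}

\section{MAS with Agents Lightly Loaded on Average}

We now turn to Problem~\ref{p:nom} under the weaker condition \eqref{avg}. A
filtered copy of each input is added to the later inputs. This changes the
effective input matrix into a lightly loaded one. The added signals use up
part of the actuator range, so they must be small, and each feedback loop
must tolerate them.

\subsection{Transfer of load between inputs}

\begin{lemma}\label{l:alg}
Let $\mathcal N$ be a nilpotent map on a finite-dimensional real or complex
space, and abbreviate $\langle\mathcal N\,|\,\cdots\rangle$ to
$\langle\cdots\rangle$. Let $\mu\ge1$ be an integer, and suppose that
$\dim\langle v_1,\dots,v_k\rangle\le k\mu$ for $k=1,\dots,m$. Then there are
polynomials $p_{kj}$ with $p_{kj}(0)=0$ such that the vectors
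\[
v_j'=v_j+\sum_{k>j}p_{kj}(\mathcal N)v_k
\]
satisfy $\mathcal N^\mu v'_k\in\langle v'_1,\dots,v'_{k-1}\rangle$ for all
$k$. Moreover, $\langle v'_1,\dots,v'_m\rangle=\langle v_1,\dots,v_m\rangle$.
\end{lemma}

\begin{proof}
The last statement follows from the triangular form of the substitution. For
the rest we use induction on $m$. Recall that $\dim\langle v\rangle$ is the
least $\alpha$ with $\mathcal N^\alpha v=0$. In particular
$\mathcal N^\mu v_1=0$, which settles $m=1$.

For $m>1$ it suffices to find $v'_1$ of the stated form with
$\mathcal N^\mu v_1'=0$ and
\begin{equation}\label{quot}
\dim\bigl(\langle v_1',v_2,\dots,v_k\rangle/\langle v'_1\rangle\bigr)\le(k-1)\mu,
\qquad k=2,\dots,m.
\end{equation}
Indeed, the induction hypothesis then applies to the images of
$v_2,\dots,v_m$ modulo $\langle v_1'\rangle$, and it supplies the remaining
polynomials.

If $\dim\langle v_1\rangle=\mu$, or if
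$\dim\langle v_2,\dots,v_k\rangle\le(k-1)\mu$ for all $k$, then $v'_1=v_1$
works. Otherwise $\mathcal N^{\mu-1}v_1=0$, and there is a first index $l$
with $\dim\langle v_2,\dots,v_l\rangle>(l-1)\mu$. Since $l$ is the first,
$\alpha=\dim\langle v_l\rangle$ exceeds $\mu$. Put
\[
v_1'=v_1+\mathcal N^{\alpha-\mu}v_l.
\]
Then $\mathcal N^\mu v_1'=0$ and
$\mathcal N^{\mu-1}v'_1=\mathcal N^{\alpha-1}v_l\ne0$, so
$\dim\langle v'_1\rangle=\mu$. For $k<l$, \eqref{quot} holds by the choice of
$l$. For $k\ge l$ it holds because
$\langle v_1',v_2,\dots,v_k\rangle=\langle v_1,\dots,v_k\rangle$.
\end{proof}

Because the polynomials vanish at zero, this substitution can be realized by
filters of arbitrarily small gain. We keep the notation $A_0$, $B_0$, $b_j^0$
of Protocol~\ref{pr1}.

\begin{lemma}\label{l:filter}
Suppose that Assumption~\ref{a} and \eqref{avg} hold. There are a constant
$c>0$ and a real matrix $B'=(b'_1\ \cdots\ b'_m)$ such that $(A_0,B')$ is
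controllable and satisfies \eqref{light}, and such that the following holds.
For every $\delta\in(0,1]$ there are real, stable, strictly proper transfer
functions $h_{kj}$, $k>j$, with
\begin{equation}\label{interp}
b_j'=b_j^0+\sum_{k>j}h_{kj}(A_0)b_k^0
\end{equation}
and, for every eigenvalue $\lambda$ of $A_0$,
\begin{equation}\label{norms}
h_{kj}(\lambda)=0,\qquad \|h_{kj}\|_1\le c\delta,\qquad
\|sh_{kj}\|_1\le c\delta,\qquad
\Bigl\|\frac{h_{kj}}{s-\lambda}\Bigr\|_1\le c.
\end{equation}
\end{lemma}

\begin{proof}
Let $\Sigma$ be the set of eigenvalues of $A_0$, with spectral projections
$P_\lambda$. Apply Lemma~\ref{l:alg} on the range of $P_\lambda$, with
$\mathcal N=A_0-\lambda I$, $v_j=P_\lambda b_j^0$ and $\mu=\mu(\lambda)$. Its
hypothesis is \eqref{avg}. We obtain polynomials $p^\lambda_{kj}$, which we
may take of degree less than $n$, real for $\lambda=0$, and conjugate for
conjugate eigenvalues. Define
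\[
b'_j=b_j^0+\sum_{\lambda\in\Sigma}\sum_{k>j}
p^\lambda_{kj}(A_0-\lambda I)P_\lambda b_k^0.
\]
Then $B'$ is real. By Lemma~\ref{l:alg}, $(A_0,B')$ is controllable and
satisfies \eqref{light}.

Let $\psi(s)$ be the Taylor polynomial of degree $n-1$ of $(1+s)^{2n}$ at
zero, divided by $(1+s)^{2n}$. Then $\psi(s)=1+O(s^n)$ at zero, and
$s^l\psi(s)$ is stable and proper for $0\le l\le n$. By Hermite interpolation
there is a unique strictly proper $E_\lambda$ with denominator
$(1+s)^{n|\Sigma|}$ such that $E_\lambda-1$ vanishes to order at least $n$ at
$\lambda$, and $E_\lambda$ does so at the other points of $\Sigma$. Put
\[
h_{kj}(s)=\sum_{\lambda\in\Sigma}E_\lambda(s)\,p_{kj}^\lambda(s-\lambda)\,
\psi\Bigl(\frac{s-\lambda}{\delta}\Bigr).
\]
This function is real, stable and strictly proper. Near $\lambda$ it equals
$p_{kj}^\lambda(s-\lambda)+O((s-\lambda)^n)$. This gives \eqref{interp} and
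$h_{kj}(\lambda)=0$. Finally,
\[
\bigl\|(s-\lambda)^l\psi\bigl((s-\lambda)/\delta\bigr)\bigr\|_1
=\delta^l\|s^l\psi\|_1,
\]
and only powers $l\ge1$ occur in $p^\lambda_{kj}$. The functions $E_\lambda$,
$sE_\lambda$ and $E_\lambda/(s-\lambda')$, for
$\lambda'\in\Sigma\setminus\{\lambda\}$, are stable, proper and independent
of $\delta$. Submultiplicativity now gives the three bounds in \eqref{norms}.
\end{proof}

The last bound in \eqref{norms} does not tend to zero with $\delta$. The next
lemma absorbs it by a large damping gain $\kappa$, which is fixed before
$\delta$.

\begin{lemma}\label{l:robust}
Let $M>0$. Let $(A_*,\beta,K_*)$ be as in \eqref{typeA}, or as in
\eqref{typeB} with $\kappa=1+4M\|\beta\|^2$. There is $\eps\in(0,1/8]$ with
the following property. Suppose that $d$ decays, that $w$ is continuously
differentiable with
\[
\limsup|w|<\eps,\qquad \limsup|\dot w|<\eps,
\]
and that for each eigenvalue $\lambda$ of $A_*$ the equation
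$\dot\theta_\lambda=\lambda\theta_\lambda+w$ has a solution with
$\limsup|\theta_\lambda|\le M$. Then every solution of
\begin{equation}\label{wsys}
\dot z=A_*z+\beta\nu+d,\qquad \nu=\sat(K_*z+w)-w,
\end{equation}
decays, and so does $\nu$.
\end{lemma}

\begin{proof}
It suffices to show that $|K_*z|\le1/2$ for all large $t$. From then on
$\nu=K_*z$, and $A_*+\beta K_*$ is Hurwitz by Lemma~\ref{l:layer}.

In case \eqref{typeA}, take $\eps=1/8$ and let $y=K_*z$. The number $\nu$ is
$y$ clipped to $[-1-w,1-w]$, so $y\nu\ge\min(y^2,|y|/2)$ for large $t$. Also
$\frac{d}{dt}\frac12\|z\|^2=-y\nu+z\T d$. Thus $z$ and $\dot z$ are bounded
and $\min(y^2,|y|/2)$ is integrable. Barbalat's lemma gives $y\to0$.

We treat case \eqref{typeB} in three steps.

\emph{Step 1: a change of variables.} On the range of $\Lambda$, the
skew-symmetric matrix $J$ has simple eigenvalues, all of which are
eigenvalues of $A_*$. Decompose $\beta=\sum_\lambda\beta_\lambda$ along the
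corresponding eigenvectors. These components are orthogonal. They are nonzero
by controllability, so they form a basis of the complexified range of
$\Lambda$. Define
\[
\theta(t)=\re\sum_\lambda\theta_\lambda(t)\beta_\lambda
+\int_t^\infty e^{J(t-\tau)}\Lambda d(\tau)\,d\tau.
\]
Then $\theta=\Lambda\theta$, $\dot\theta=J\theta+\beta w-\Lambda d$ and
$\limsup\|\theta\|\le M\|\beta\|$. Put $q=\Lambda z+\theta$ and $u=K_*z+w$.
By \eqref{ids},
\begin{equation}\label{qu}
\dot q=Jq+\beta\sat(u),\qquad \dot u=-\beta\T q-\kappa\sat(u)+f,
\end{equation}
where $f=\beta\T\theta+\kappa w+\dot w+K_*d$. For any $\eps\le1/8$,
\[
\limsup|f|\le\frac{\kappa-1}4+\frac{\kappa+1}8<\frac\kappa2.
\]
From now on $t$ is so large that $|f|\le\kappa/2$.

\emph{Step 2: an ultimate bound independent of $\eps$.} The function
$V=\frac12\|q\|^2+\Phi(u)$ satisfies $\dot V=-\kappa\sat(u)^2+f\sat(u)$.
Hence
\begin{equation}\label{vdot}
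\dot V\le\kappa/16\ \text{ always},\qquad
\dot V\le-\kappa/2\ \text{ when }|u|\ge1.
\end{equation}
Let $U(\tau;q,u)=u-\int_0^\tau\beta\T e^{Js}q\,ds$. By \eqref{qu},
\[
\bigl|u(t+\tau)-U(\tau;q(t),u(t))\bigr|\le c_0:=\|\beta\|^2+2\kappa,
\qquad 0\le\tau\le1.
\]
The function $U$ is linear in $(q,u)$ and analytic in $\tau$. For $q$ in the
range of $\Lambda$, it vanishes for all $\tau$ only if $(q,u)=0$, because the
$\beta_\lambda$ form a basis and belong to distinct eigenvalues.

We claim that there is $c_1$ such that, whenever $\|(q,u)\|\ge c_1$, the set
$\{\tau\in[0,1]:|U(\tau;q,u)|\le1+c_0\}$ has measure at most $1/2$. If not,
take counterexamples with norms tending to infinity, normalize them, and pass
to a limit $(q_*,u_*)$ of norm one. For every $\gamma>0$ we then have
$|U(\tau;q_*,u_*)|\le\gamma$ on a subset of $[0,1]$ of measure at least
$1/2$. So this nonzero analytic function vanishes on a set of positive
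measure, which is impossible.

Let $V_1$ be the maximum of $V$ on $\|(q,u)\|\le c_1$. If $V(t)>V_1$, then
$|u|\ge1$ on at least half of $[t,t+1]$, and \eqref{vdot} gives
\[
V(t+1)\le V(t)-\kappa/4+\kappa/32.
\]
Within any unit interval $V$ increases by at most $\kappa/16$. It follows
that $V\le V_1+\kappa/16$ at all large integer times, and that
$V\le V_1+\kappa/8$ for all large $t$. Since $\Lambda z=q-\theta$ and
$K_*z=u-w$, we obtain $\|z(t)\|\le c_2$ for all large $t$, with $c_2$
depending only on $A_*$, $\beta$ and $M$.

\emph{Step 3: choice of $\eps$.} By Lemma~\ref{l:layer}, the system
$\dot{\bar z}=A_*\bar z+\beta\sat(K_*\bar z)$ is globally asymptotically
stable, so its convergence is uniform on compact sets. Choose $T>0$ such that
$\|\bar z(0)\|\le c_2$ implies $|K_*\bar z(T)|\le1/4$. Its vector field has
the Lipschitz constant $c_3=\|A_*\|+\|\beta\|\|K_*\|$. Since
$|\nu-\sat(K_*z)|\le|w|$, the right side of \eqref{wsys} differs from this
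field by at most $(\|\beta\|+1)\eps$ for large $t$. Gronwall's inequality,
with $\bar z(0)=z(t)$, gives
\[
|K_*z(t+T)|\le\tfrac14+\|K_*\|(\|\beta\|+1)\,\eps\,Te^{c_3T}
\]
for all large $t$. Choose $\eps\le1/8$ so that the last term is at most
$1/4$.
\end{proof}

\subsection{Protocol design}

\begin{protocol}\label{pr2}\leavevmode
\begin{itemize}
\item Take $B'$ and $c$ from Lemma~\ref{l:filter}, and put $M=2mc$.
\item Construct $\Gamma$ and $K$ as in Protocol~\ref{pr1}, but for the pair
$(A_0,B')$. In each block of type \eqref{typeB}, use the value of $\kappa$
from Lemma~\ref{l:robust}. Let $\eps\in(0,1/8]$ be valid in that lemma for all
nonempty blocks.
\item Fix $\delta\in(0,1]$ with $M\delta<\eps$. Let $H(s)$ be the strictly
lower triangular $m\times m$ matrix with the entries $h_{kj}$ of
Lemma~\ref{l:filter}. Realize it as $C_f(sI-A_f)^{-1}B_f$ with $A_f$ Hurwitz,
and let $\Pi$ solve
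\[
A_0\Pi-\Pi A_f=B_0C_f.
\]
\item Agent $i$ runs the observer \eqref{obs} together with
\begin{equation}\label{prot2}
\dot\phi_i=A_f\phi_i+B_f\bigl(\sigma(u_i)-C_f\phi_i\bigr),\qquad
u_i=C_f\phi_i+K\Gamma(\chi_i^0+\Pi\phi_i).
\end{equation}
\end{itemize}
\end{protocol}

This protocol has the form \eqref{form} with $R_i=I$, and it depends only on
$(A,B,C)$.

\begin{theorem}\label{t:avg}
Consider the MAS \eqref{agent}, \eqref{net} under Assumption~\ref{a}. If
$(A,B)$ is lightly loaded on average, then Protocol~\ref{pr2} solves
Problem~\ref{p:nom}. In particular, Problem~\ref{p:nom} is solvable for every
detectable agent consisting of $m$ decoupled single-input integrator chains
of total length at most $2m$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{t:avg}]
The closed loop is globally Lipschitz, so solutions exist for all $t\ge0$.
Equation \eqref{err} still holds, so $e$, $\bar e$ and $\eta$ decay. Fix an
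agent and drop its index. Put
\[
w=C_f\phi,\qquad \nu=\sigma(u)-w,\qquad \bar\chi=\chi^0+\Pi\phi.
\]
Then $\dot\phi=A_f\phi+B_f\nu$. Thus $w_k$ is the sum of the responses of
$h_{kj}$ to $\nu_j$ over $j<k$, plus a decaying term $\tilde w_k$ caused by
$\phi(0)$. The derivative of $\tilde w_k$ also decays.

We first bound $w$. If $\limsup|\nu_j|\le2$ for all $j<k$, then
\eqref{norms} gives
\[
\limsup|w_k|\le M\delta<\eps,\qquad \limsup|\dot w_k|\le M\delta<\eps,
\]
and therefore $\limsup|\nu_k|\le2$. By induction these bounds hold for every
$k$. For an eigenvalue $\lambda$ of $A_0$, let $\theta_\lambda$ be the sum of
the zero-state responses of $h_{kj}/(s-\lambda)$ to $\nu_j$ over $j<k$, minus
$\int_t^\infty e^{\lambda(t-\tau)}\tilde w_k(\tau)\,d\tau$. Then
$\dot\theta_\lambda=\lambda\theta_\lambda+w_k$ and
$\limsup|\theta_\lambda|\le M$. So each $w_k$ satisfies the hypotheses of
Lemma~\ref{l:robust}.

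Next, the equation for $\Pi$ gives
\[
\dot{\bar\chi}=A_0\bar\chi+(B_0+\Pi B_f)\nu+\eta^0.
\]
The spectra of $A_0$ and $A_f$ are disjoint, and the unique solution $\Pi$ is
$\int_0^\infty e^{-A_0t}B_0C_fe^{A_ft}\,dt$. Hence the $j$th column of
$\Pi B_f$ is $\sum_{k>j}h_{kj}(A_0)b_k^0$. By \eqref{interp},
$B_0+\Pi B_f=B'$. Writing $\Gamma\bar\chi=(z_1,\dots,z_m)$, we obtain
\[
\dot z_k=A_{kk}z_k+\beta_{kk}\nu_k+d_k,\qquad
\nu_k=\sat(K_kz_k+w_k)-w_k,
\]
where
\[
d_k=(\Gamma\eta^0)_k+\sum_{j>k}(A_{kj}z_j+\beta_{kj}\nu_j).
\]
If block $k$ is empty, then $\nu_k=\sat(w_k)-w_k=0$ for large $t$. For the
other blocks, Lemma~\ref{l:robust} shows that $z_k$ and $\nu_k$ decay, in the
order $k=m,\dots,1$. Since $A_f$ is Hurwitz, $\phi$ decays. Then $u$,
$\chi^0=\bar\chi-\Pi\phi$ and $\chi^s$ decay as well, and so does
$\tilde x=\chi+e$.

Near the origin we have $\nu=Kz$ for each agent. In the coordinates
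$(\chi^s,\phi,z,e,\bar e)$ the closed loop is then linear and block
triangular with Hurwitz diagonal blocks. This proves stability.

For decoupled chains, the load $r_k(0)$ is the length of chain $k$. Order the
chains by increasing length. The average of the first $k$ lengths is at most
the average of all $m$, which is at most two. Thus \eqref{avg} holds.
\end{proof}

\begin{remark}
Two questions are not settled here. First, \eqref{avg} is only claimed to be
sufficient for Problem~\ref{p:nom}, and the bound $2m$ is proved necessary
only under the gain margin of Theorem~\ref{t:nec}(ii). Second, for Jordan
blocks at nonzero frequencies there is a gap between Theorems~\ref{t:suf}
and~\ref{t:nec}. The former requires load at most one there, and a common
order for all eigenvalues. The latter permits load two, and an order that
depends on the eigenvalue. The system studied in \cite{chitour} lies in this
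gap.
\end{remark}

\section{Examples}

In both examples we omit the agent index, so subscripts denote components.

\subsection*{Example 1: One Jordan block of size $2m$}

Consider the agent
\[
\dot x_{2k-1}=x_{2k},\qquad \dot x_{2k}=x_{2k+1}+\sat(u_k),\qquad
k=1,\dots,m,
\]
with $x_{2m+1}=0$ and $y=x_1$. Here $A$ is a single Jordan block of size $2m$.
The space $\mathcal R_k$ is spanned by the first $2k$ unit vectors, so every
load at zero equals two. By Theorem~\ref{t:suf}, the observer \eqref{obs} and
the feedback
\[
u_k=-\rho_k(\chi_{2k-1}+\chi_{2k})
\]
synchronize the MAS on every graph in $\mathbb G^N_{\mathscr C}$. The gains
$\rho_k>0$ are arbitrary and may differ between agents. The bound in
Theorem~\ref{t:nec}(ii) is therefore attained for every $m$.

\subsection*{Example 2: A single and a triple integrator}

Consider the agent
\[
\dot x_1=\sat(u_1),\qquad \dot x_2=x_3,\quad \dot x_3=x_4,\quad
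\dot x_4=\sat(u_2),\qquad y=(x_1,x_2).
\]
The loads at zero are $(1,3)$ in one order and $(3,1)$ in the other. By
Theorem~\ref{t:iff}, Problem~\ref{p:gm} is unsolvable. By
Theorem~\ref{t:avg}, Problem~\ref{p:nom} is solvable, although only one
actuator acts on the triple integrator.

Lemma~\ref{l:alg} gives $b'_1=b_1+Ab_2$ and $b_2'=b_2$. Since $A^3=0$, the
filter
\[
h_{21}(s)=\frac{s\,(1+3s/\delta)}{(1+s/\delta)^3}=s+O(s^3)
\]
already satisfies \eqref{interp} and \eqref{norms}. With
$\bar\chi=\chi+\Pi\phi$, the two diagonal blocks are double integrators, with
states $(\bar\chi_2,\bar\chi_1)$ and $(\bar\chi_3-\bar\chi_1,\bar\chi_4)$.
The feedback \eqref{prot2} becomes
\[
u_1=-\bar\chi_2-\kappa\bar\chi_1,\qquad
u_2=w_2-(\bar\chi_3-\bar\chi_1)-\kappa\bar\chi_4,
\]
where $w_2$ is the output of $h_{21}$ driven by $\sat(u_1)$, and $\kappa$ and
$\delta$ are chosen as in Protocol~\ref{pr2}. The first actuator thus has two
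tasks. It stabilizes its own integrator, and its saturation serves as the
inner saturation of a nested design for the other chain.

\begin{thebibliography}{99}

\bibitem{chitour} Y. Chitour. Stabilisation of the complex double integrator
by means of a saturated linear feedback. arXiv:2104.06302, 2021.

\bibitem{fuller} A. T. Fuller. In-the-large stability of relay and saturating
control systems with linear controllers. \emph{Int. J. Control},
10(4):457--480, 1969.

\bibitem{grip} H. F. Grip, T. Yang, A. Saberi, and A. A. Stoorvogel. Output
synchronization for heterogeneous networks of non-introspective agents.
\emph{Automatica}, 48(10):2444--2453, 2012.

\bibitem{source} Z. Liu, D. Nojavanzadeh, A. Saberi, and A. A. Stoorvogel.
Scale-free linear observer-based protocol design for global regulated state
synchronization of homogeneous multi-agent systems with non-introspective
agents subject to input saturation. arXiv:2004.13479, 2020.

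\bibitem{liu-dt} Z. Liu, A. Saberi, and A. A. Stoorvogel. Scalable global
state synchronization of discrete-time double integrator multi-agent systems
with input saturation via linear protocol. arXiv:2204.02129, 2022.

\bibitem{liu-aut} Z. Liu, A. Saberi, A. A. Stoorvogel, and D. Nojavanzadeh.
Global regulated state synchronization for homogeneous networks of
non-introspective agents in presence of input saturation: Scale-free
nonlinear and linear protocol designs. \emph{Automatica}, 119:109041, 2020.

\bibitem{meng} Z. Meng, Z. Zhao, and Z. Lin. On global leader-following
consensus of identical linear dynamic systems subject to actuator saturation.
\emph{Syst. Control Lett.}, 62(2):132--142, 2013.

\bibitem{ren} W. Ren and Y. Cao. \emph{Distributed Coordination of
Multi-agent Networks}. Springer, 2011.

\bibitem{book} A. Saberi, A. A. Stoorvogel, and P. Sannuti. \emph{Internal
and External Stabilization of Linear Systems with Constraints}.
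Birkh\"auser, 2012.

\bibitem{scardovi} L. Scardovi and R. Sepulchre. Synchronization in networks
of identical linear systems. \emph{Automatica}, 45(11):2557--2562, 2009.

\bibitem{ssy} H. J. Sussmann, E. D. Sontag, and Y. Yang. A general result on
the stabilization of linear systems using bounded controls. \emph{IEEE Trans.
Automat. Control}, 39(12):2411--2425, 1994.

\bibitem{sy} H. J. Sussmann and Y. Yang. On the stabilizability of multiple
integrators by means of bounded feedback controls. In \emph{Proc. 30th IEEE
Conf. Decision and Control}, pages 70--72, 1991.

\bibitem{teel} A. R. Teel. Global stabilization and restricted tracking for
multiple integrators with bounded controls. \emph{Syst. Control Lett.},
18(3):165--171, 1992.

\bibitem{tyan} F. Tyan and D. S. Bernstein. Global stabilization of systems
containing a double integrator using a saturated linear controller.
\emph{Int. J. Robust Nonlinear Control}, 9:1143--1156, 1999.

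\bibitem{wang} X. Wang, A. Saberi, A. A. Stoorvogel, and H. F. Grip. Control
of a chain of integrators subject to actuator saturation and disturbances.
\emph{Int. J. Robust Nonlinear Control}, 22, 2012.

\bibitem{yang14} T. Yang, Z. Meng, D. V. Dimarogonas, and K. H. Johansson.
Global consensus for discrete-time multi-agent systems with input saturation
constraints. \emph{Automatica}, 50(2):499--506, 2014.

\bibitem{yang11} T. Yang, A. A. Stoorvogel, and A. Saberi. Issues on global
stabilization of linear systems subject to actuator saturation. In
\emph{Proc. 18th IFAC World Congress}, 2011.

\bibitem{zhou} B. Zhou and G.-R. Duan. Global stabilisation of multiple
integrators via saturated controls. \emph{IET Control Theory Appl.}, 1(6),
2007.

\end{thebibliography}
\end{document}
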